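# How Fast Can Narrow Roads Be Priced? Almost Tight Bounds for Limited Supply Highway

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Limited Supply Highway* problem we set tolls on the edges of a capacitated path and select drivers, each of whom wants a subpath and has a budget. The selected drivers must respect the capacities and be able to pay their tolls, and the goal is to maximize the total payment. Grandoni and Wiese [ESA'19] gave a PTAS with running time $N^{(1/\epsilon)^{O(1/\epsilon)}}$, where $N$ is the number of edges and drivers.

We determine how far this exponent can be reduced, up to a factor $O(\log(1/\epsilon))$ and assuming Gap-ETH. Our main result is that, under Gap-ETH, a $(1+\epsilon)$-approximation requires time $N^{\Omega(1/\epsilon)}$, even with three distinct budgets and two distinct capacities. The same reduction gives the exponent $(1/\epsilon)^{1-o(1)}$ under ETH, and it rules out an EPTAS unless FPT = W[1].

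We complement this with a deterministic PTAS running in time $N^{O(\log(1/\epsilon)/\epsilon)}$. If the budgets lie in a constant number of dyadic ranges, as they do in our hard instances, its running time is $N^{O(1/\epsilon)}$. This matches the Gap-ETH lower bound.

**Keywords and phrases** approximation schemes, pricing problems, highway problem, W[1]-hardness, Gap-ETH

## 1 Introduction

An instance of *Limited Supply Highway* (Ls-Highway) consists of a path $G$ with $n$ edges, an integer capacity $u_e\ge 0$ for each edge $e$, and $m$ drivers. Driver $i$ has a subpath $P_i$ and a positive integer budget $B_i$. A solution consists of edge prices $p_e\ge0$ and a set $S$ of selected drivers. Each edge $e$ may be used by at most $u_e$ drivers of $S$, and each $i\in S$ must satisfy $p(P_i):=\sum_{e\in P_i}p_e\le B_i$. The objective is to maximize the profit $\sum_{i\in S}p(P_i)$. We write $N=n+m$.

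Without capacities this is the *Highway* problem, which is strongly NP-hard [7] and has a PTAS due to Grandoni and Rothvoß [10]. Grandoni and Wiese [11] obtained a PTAS for Ls-Highway. Their dynamic program tries all ways of cutting a subpath into $(1/\epsilon)^{1/\epsilon}$ pieces, so the degree of its running time is exponential in $1/\epsilon$. We are not aware of a faster scheme for Ls-Highway, nor of a lower bound beyond strong NP-hardness.

These bounds leave room for an *efficient* PTAS (EPTAS), that is, one with running time $f(1/\epsilon)N^{O(1)}$ for a computable function $f$. Each half of the problem is easy by itself. For fixed drivers, the best prices solve a linear program. For fixed prices, the best drivers solve a totally unimodular linear program. We show that choosing both together is hard enough to exclude an EPTAS, and that the right exponent is about $1/\epsilon$.

### 1.1 Our Results and Technique

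Call an instance *restricted* if it has at most three distinct budgets and at most two distinct capacities, all bounded by $N$. Our main result is the following lower bound (see Section 2). All algorithms in this paper are deterministic.

▶ **Theorem 1.** *The following hold for Ls-Highway, even on restricted instances.*

*(a) Assuming Gap-ETH, there are constants $c,\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, no $(1+\epsilon)$-approximation runs in time $O(N^{c/\epsilon})$.*

*(b) Assuming ETH, no approximation scheme runs in time $f(1/\epsilon)N^{O((1/\epsilon)^{1-\zeta})}$, for any computable $f$ and any constant $\zeta\in(0,1)$.*

*(c) There is no EPTAS unless FPT = W[1]. Moreover, deciding whether a target profit can be reached is W[1]-hard when parameterized by the sum of the target, the largest budget and the largest capacity.*

We encode a constraint satisfaction problem with $k$ variables and $M$ constraints. Each variable gets a block of the highway. For each value of the variable, the block contains one edge of larger capacity, which we call a *window*. The profit equals the sum over all edges of price times load, so the owner wants to put the toll of a block on a heavily loaded window. Since the edges next to a window are narrower, its extra capacity can be filled only by drivers that start or end exactly there.

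Each pair of values allowed by a constraint becomes a driver between the two corresponding windows. A bottleneck in the middle of the highway effectively admits $M$ such drivers. They fully exploit the tolled windows only if they all agree with one assignment. The total profit is $\Theta(kM)$ and each violated constraint costs at least one unit. Hence accuracy $\epsilon=\Theta(1/k)$ detects a constant fraction of violated constraints.

Our second result shows that the lower bound is almost tight (see Section 3). The number of *budget scales* of an instance is the number of distinct values $\lfloor\log_2B_i\rfloor$. In running times we suppress a fixed polynomial in the bit length of the input.

▶ **Theorem 2.** *For every $\epsilon\in(0,1/2]$, Ls-Highway with $\tau$ budget scales has a $(1+\epsilon)$-approximation with running time $N^{O(\kappa/\epsilon)}$, where $\kappa=\min\{\tau,\log_2(1/\epsilon)\}$.*

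Thus, under Gap-ETH, the optimal exponent is $\Theta(1/\epsilon)$ for every fixed bound $\tau\ge3$ on the number of budget scales.

Like [10, 11], we decompose the highway into pieces of equal optimal price. From [11] we also take the idea of paying for an overestimated load by deleting minimal covers of a piece. However, we split each piece into only two parts. Drivers on neighboring levels then have comparable prices, and the capacity taken by earlier levels can no longer be summarized by one number as in [11].

We summarize it by a step function with $O(1/\epsilon)$ steps, which is simplified again on every level. An amortized bound on the total variation of these functions shows that all levels together lose only an $O(\epsilon)$ fraction of the profit.

The factor $\kappa$ arises only from checking budgets. We do not know whether it is necessary.

▷ **Question 3.** Is there a PTAS for general Ls-Highway with running time $f(1/\epsilon)N^{O(1/\epsilon)}$? Is there an EPTAS when all capacities are equal?

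### 1.2 Other Related Work

Grigoriev et al. [12] gave a pseudo-polynomial algorithm and an FPTAS for Ls-Highway with bounded capacities. Their exponents depend on the capacity bound, which Theorem 1(c) shows to be unavoidable unless FPT = W[1]. Elbassioni, Sitters and Zhang [8] gave a quasi-polynomial scheme that also covers limited supply. It guesses approximate price profiles around a splitting point.

*Unsplittable Flow on a Path* (UFP) has a PTAS [9], but no EPTAS unless FPT = W[1] [17]. That hardness needs non-uniform demands, since UFP with unit demands is polynomial-time solvable. It therefore does not apply to Ls-Highway. Our Lemma 12 is a version of the profile rounding that Bansal et al. [3] introduced for UFP.

Randomly shifted decompositions with portals go back to Arora [1]. Kisfaludi-Bak, Nederlof and Węgrzycki [14] varied the portal resolution to obtain a Gap-ETH-tight scheme for Euclidean TSP. For the use of parameterized hardness to bound the running time of approximation schemes, see [4, 16]. The grouping of clauses in our proof of Theorem 1(a) is a standard device, see e.g. [5].

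### 1.3 Preliminaries

We number the vertices $0,\dots,n$ and write $P_i=[a_i,b_i]$ with $a_i<b_i$. For a set $S$ of drivers, $\mathrm{load}_S(e)$ is the number of drivers of $S$ that use $e$. The profit of $(S,p)$ is therefore $\sum_ep_e\,\mathrm{load}_S(e)$. We denote the optimal profit by $\mathrm{opt}$, and we let $x^+=\max\{x,0\}$.

A *2-CSP* has variables with nonempty finite domains and a list of constraints. A constraint $(x,y,R)$ requires the pair of values of $x$ and $y$ to lie in $R$. Several constraints may involve the same pair of variables. The 2-CSP is *bipartite* if its variables are split into left and right ones, and in every constraint $x$ is left and $y$ is right.

ETH states that 3-SAT has no subexponential-time algorithm. We use Gap-ETH [6, 15] in the following form, which follows from the usual one for formulas with linearly many clauses. There are constants $\gamma,c_0>0$ such that no $O(2^{c_0\mu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which every assignment violates more than $\gamma\mu$ clauses.

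For Theorem 1(b) we need the following result.

▶ **Theorem 4** (Guruswami et al. [13, Theorem 1.2]). *Assuming ETH, there is a constant $\gamma'>0$ with the following property. For no computable $f$ and constant $\zeta\in(0,1)$ is there an algorithm that, given a satisfiable 2-CSP with $k$ variables, $O(k)$ constraints and domain size $q$, finds in time $f(k)q^{O(k^{1-\zeta})}$ an assignment violating at most a $\gamma'$ fraction of the constraints.*

## 2 A Lower Bound for Ls-Highway

In this section we prove Theorem 1. All three parts use the same reduction.

### 2.1 The construction

Let $\Phi$ be a bipartite 2-CSP with $k\ge2$ variables, $M\ge1$ constraints and domains of size at most $q$. From left to right, the highway consists of:

1. three *initial* edges;
2. one *block* for each left variable;
3. one *central* edge;
4. one block for each right variable.

If $x$ has $q_x$ values, its block has $2q_x+1$ edges. The edges in even positions of the block are the *windows* $e_{x,a}$, one for each value $a$ of $x$. Windows have capacity $3M$, and all other edges have capacity $2M$. In particular, both neighbors of a window have capacity $2M$.

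There are four kinds of drivers.

- There are $M$ *long* drivers. Each uses the entire highway and has budget $4k$.
- For each initial edge there are $M$ *filler* drivers. Each uses only this edge and has budget $k$.
- For each constraint $(x,y,R)$ and each $(a,b)\in R$ there is one *constraint* driver. Its first edge is $e_{x,a}$, its last edge is $e_{y,b}$, and its budget is $k$.
- For each window there are $M$ *local* drivers with budget $1$. In a left block, their path runs from the first edge of the block to the window. In a right block, it runs from the window to the last edge of the block. In both cases it includes the window.

The instance is restricted, has $N=O(kMq^2)$, and can be built in polynomial time.

### 2.2 Profit and satisfied constraints

▶ **Lemma 5.** *If $\Phi$ is satisfiable, then $\mathrm{opt}\ge(8k+2)M$.*

**Proof.** Let $\varphi$ be a satisfying assignment. Put price $k$ on each initial edge, price $1$ on each window $e_{x,\varphi(x)}$, and price $0$ elsewhere. The total price is $4k$, and every driver can afford its path.

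Select all long drivers and all filler drivers. For each constraint $(x,y,R)$, select its driver for the pair $(\varphi(x),\varphi(y))$. For a variable $x$, let $\deg(x)$ be the number of constraints involving $x$, and let $t_x$ be the number of selected constraint drivers that traverse the whole block of $x$. Then $t_x+\deg(x)\le M$. Select $M-t_x$ local drivers of the window $e_{x,\varphi(x)}$.

The initial edges and the central edge have load $2M$. In the block of a left variable $x$, the load is

- $2M$ before $e_{x,\varphi(x)}$,
- $2M+\deg(x)\le3M$ on this window, and
- $M+t_x+\deg(x)\le 2M$ after it.

Right blocks are symmetric. Hence the solution is feasible, and its profit is
$$3k\cdot2M+\sum_x\bigl(2M+\deg(x)\bigr)=8kM+2M. \qquad ◀$$

The converse holds for arbitrary real prices.

▶ **Lemma 6.** *Given a solution $(S,p)$ with profit $(8k+2)M-\Delta$, we can compute in polynomial time an assignment that violates at most $\Delta$ constraints of $\Phi$.*

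**Proof.** Suppose that $S$ contains $r\le M$ long drivers and $g$ constraint drivers. All of them use the central edge, so
$$r+g\le2M. \tag{1}$$

For each variable $x$, choose a value $\varphi(x)$ that maximizes the number of selected constraint drivers whose first or last edge is $e_{x,\varphi(x)}$. Let $d_x$ be this number, and let $\mathrm{sat}$ be the number of constraints satisfied by $\varphi$.

A selected constraint driver contributes at most $2$ to $\sum_xd_x$. It contributes $2$ only if both of its values agree with $\varphi$. In this case its constraint is satisfied, and each constraint has at most one such driver. By (1),
$$\sum_xd_x\le g+\mathrm{sat}\le2M-r+\mathrm{sat}. \tag{2}$$

It suffices to show that the profit is at most $8kM+M+\mathrm{sat}$, since this gives $M-\mathrm{sat}\le\Delta$.

Suppose first that $r=0$. The filler drivers pay at most $3kM$, and the constraint drivers pay at most $2kM$. All local drivers of one block share an edge of capacity $2M$, so the local drivers pay at most $2kM$ in total. The profit is thus at most $7kM$.

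Now let $r\ge1$, so that $p(G)\le4k$. Let $X$ be the set of edges used by selected constraint drivers or selected local drivers. The paths of the selected constraint drivers share the central edge, so their union is covered by at most two of them. The paths of the selected local drivers of a block are nested, so their union has price at most $1$. Therefore
$$p(X)\le2k+k=3k.$$
An edge outside $X$ carries only long drivers and filler drivers, so its load is at most $M+r$.

Next consider an edge with load larger than $2M$. It is a window, say in the block of $x$. If $x$ is a left variable, every driver on this window either uses the preceding edge or is a constraint driver starting at the window. Hence the load is at most $2M+d_x$. The same bound holds for right variables by symmetry.

By (1), such a window is used by a selected local driver. Consequently, the edges of load larger than $2M$ in the block of $x$ lie in $X$ and have total price at most $1$. Together with (2), these bounds give
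$$\begin{aligned}
\sum_ep_e\,\mathrm{load}_S(e)&\le(M+r)\bigl(p(G)-p(X)\bigr)+2M\,p(X)+\sum_xd_x\\
&=(M+r)\,p(G)+(M-r)\,p(X)+\sum_xd_x\\
&\le4k(M+r)+3k(M-r)+2M-r+\mathrm{sat}\\
&=8kM+M+\mathrm{sat}-(k-1)(M-r).
\end{aligned}$$
The claim follows because $r\le M$. ◀

If $\Phi$ is satisfiable, a $(1+\epsilon)$-approximate solution has $\Delta\le\epsilon(8k+2)M\le 9\epsilon kM$. We obtain the following.

▶ **Corollary 7.** *If $\Phi$ is satisfiable, every $(1+\epsilon)$-approximate solution yields an assignment that violates at most $9\epsilon kM$ constraints.*

### 2.3 Running time lower bounds

**Proof of Theorem 1(a).** Fix $\epsilon\le\gamma/54$ and let $h=\lfloor\gamma/(54\epsilon)\rfloor\ge\gamma/(108\epsilon)$. Take a 3-CNF formula with $\mu$ clauses and at most $3\mu$ Boolean variables. Split the clauses as evenly as possible into $h$ groups, and do the same with the Boolean variables.

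We build a bipartite 2-CSP with $k=2h$ variables. Each group of clauses is a left variable, and its values are the ways of picking one literal from each of its clauses. Each group of Boolean variables is a right variable, and its values are the truth assignments to the group. For each occurrence of a literal in a clause we add a constraint: if this occurrence is picked, then the literal is true. Thus $M\le3\mu$ and $q\le8^{\lceil\mu/h\rceil}$.

If the formula is satisfiable, so is the 2-CSP. By Corollary 7, a $(1+\epsilon)$-approximation then yields an assignment that violates at most $54\epsilon h\mu\le\gamma\mu$ constraints. Its right variables define a truth assignment. For each clause that this truth assignment falsifies, the constraint of the picked literal is violated. So at most $\gamma\mu$ clauses are false, and counting the false clauses distinguishes the two cases of Gap-ETH.

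For fixed $\epsilon$ we have $N=O(\mu2^{6\mu/h})=O(2^{7\mu/h})=O(2^{756\epsilon\mu/\gamma})$. Set $c=c_0\gamma/756$. Then $N^{c/\epsilon}=O(2^{c_0\mu})$. The remaining steps take time $N^{O(1)}$, which is also $O(2^{c_0\mu})$ when $\epsilon$ is at most a suitable constant $\epsilon_0$. An $O(N^{c/\epsilon})$-time algorithm would therefore contradict Gap-ETH. ◀

**Proof of Theorem 1(b).** Take a satisfiable 2-CSP as in Theorem 4, with $k_0$ variables and $M_0=O(k_0)$ constraints. We make it bipartite. The original variables become the right variables. Each constraint $(x,y,R)$ becomes a left variable with domain $R$, together with two constraints stating that its coordinates equal the values of $x$ and $y$. The result is satisfiable and has $k=O(k_0)$ variables, $2M_0$ constraints and domain size at most $q^2$.

Choose $\epsilon=\gamma'/(18k)$. Corollary 7 yields an assignment that violates at most $\gamma'M_0$ new constraints, and hence at most $\gamma'M_0$ original ones. Since $N=O(k_0^2q^4)$, a scheme with the stated running time contradicts Theorem 4. ◀

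Bafna, Karthik and Minzer [2] sharpened the exponent in Theorem 4 to $k/\log^{O(1)}k$. With their result, the same argument gives the exponent $1/(\epsilon\log^{O(1)}(1/\epsilon))$ under ETH.

**Proof of Theorem 1(c).** We reduce from the W[1]-hard problem of deciding whether a simple graph has a clique of size $t$. Take left variables $x_1,\dots,x_t$ and right variables $y_1,\dots,y_t$, all ranging over the vertices. Require $x_i=y_i$ for all $i$, and require $x_i$ and $y_j$ to be adjacent for all $i\ne j$. This 2-CSP has $k=2t$ and $M=t^2$, and it is satisfiable exactly if the clique exists.

For $\epsilon=1/(20t^3)$ we have $9\epsilon kM<1$. By Corollary 7, an EPTAS would then find a clique in fixed-parameter time whenever one exists. Moreover, by Lemmas 5 and 6, the clique exists exactly if $\mathrm{opt}\ge(16t+2)t^2$. All budgets are at most $8t$ and all capacities are at most $3t^2$, which proves the second claim. ◀

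## 3 A Faster PTAS for Ls-Highway

In this section we prove Theorem 2. It suffices to achieve the ratio $1+O(\epsilon)$ when $1/\epsilon$ is a sufficiently large power of two.

We discard all drivers that use an edge of capacity zero. Then $\mathrm{opt}$ is at least the largest budget $B_{\max}$. For a fixed feasible set of drivers, the best prices solve a linear program with an interval matrix, so they can be taken to be integral. If $m<1/\epsilon$, we solve this program for every feasible set. We may thus assume that $1/\epsilon\le m$.

The following preprocessing is standard [10, 11]. We include the proof in order to keep track of the budget scales.

▶ **Lemma 8.** *While keeping a $(1-\epsilon)^2$ fraction of the optimum, we can reduce to an instance with $N^{O(1)}$ edges and at most $\tau$ budget scales that has an optimal solution with prices in $\{0,1\}$.*

**Proof.** Let $\eta$ be the largest power of two, possibly fractional, with $\eta\le\epsilon^2B_{\max}/m$. Discard the drivers with $B_i<\eta/\epsilon$. They pay at most $\epsilon B_{\max}\le\epsilon\,\mathrm{opt}$ in total.

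Replace every other budget by $\lfloor B_i/\eta\rfloor$, which lies between $(1-\epsilon)B_i/\eta$ and $2m/\epsilon^2$. This shifts all values $\lfloor\log_2B_i\rfloor$ by the same integer. Old prices multiplied by $(1-\epsilon)/\eta$ respect the new budgets, and new prices multiplied by $\eta$ respect the old ones.

Finally, subdivide each edge into $2m/\epsilon^2$ edges with the capacity of the original edge. An integral optimal pricing that is zero on unused edges can be spread over these edges in unit amounts. ◀

From now on $\mathrm{opt}$ refers to the new instance. Fix an optimal solution with prices in $\{0,1\}$, and let $\mathrm{OPT}$ be the set of its drivers that pay a positive amount.

### 3.1 Hierarchical decomposition

Let $W$ be the smallest power of two that is at least the number of edges, and let $L=2W$. Append $L$ edges of capacity $1$ at each end of the highway; no driver uses them. Let $n$ be the resulting number of edges.

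A *layout* is a sequence of vertices $0=v_0<v_1<\dots<v_L=n$. It puts price $1$ on each edge whose right endpoint is one of $v_1,\dots,v_L$, and price $0$ on all other edges. For a vertex $y$ let $\mathrm{rank}(y)=\max\{t:v_t\le y\}$. The price of driver $i$ is then
$$\ell_i=\mathrm{rank}(b_i)-\mathrm{rank}(a_i).$$

A *cell* is a dyadic subinterval $Q=[\alpha,\beta]$ of $[0,L]$ of *size* $|Q|=\beta-\alpha\ge1$. Cells of size $1$ are *leaves*. Every other cell is *inner* and has the two children $[\alpha,z]$ and $[z,\beta]$, where $z$ is its midpoint.

A layout associates with $Q$ the subpath $G_Q=[v_\alpha,v_\beta]$, whose price is $|Q|$. The *home* of driver $i$ is the smallest cell $Q$ with $P_i\subseteq G_Q$. If the home is inner and has midpoint $z$, then $a_i<v_z<b_i$. Let $s_i\ge\ell_i$ be the size of the home, and put $\rho_i=\sqrt{s_i\ell_i}$. We will charge rounding errors of $O(\epsilon\rho_i)$ to driver $i$.

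▶ **Lemma 9.** *There is a layout that extends the optimal prices and satisfies $\sum_{i\in\mathrm{OPT}}\rho_i\le7\,\mathrm{opt}$.*

**Proof.** Choose $x\in\{0,\dots,W-1\}$ uniformly at random, and put price $1$ on $x$ of the edges appended on the left. Bring the total price to $L$ with unit prices on edges appended on the right, including the last edge. This defines a layout.

Let $i\in\mathrm{OPT}$. If $s_i=2^j$ with $j\ge1$, then one of the $\ell_i$ priced edges of $P_i$ ends at a vertex $v_t$ such that $2^{j-1}$ divides $t$. Since $2^{j-1}$ divides $W$, we get $\Pr[s_i=2^j]\le2\ell_i/2^j$. This bound is trivial for $j=0$. Hence
$$\mathbb E[\rho_i]\le\sum_{j:\,2^j\ge\ell_i}\frac{2\ell_i}{2^j}\sqrt{2^j\ell_i}\le\frac{2\ell_i}{1-2^{-1/2}}<7\ell_i .$$
Summing over $\mathrm{OPT}$ proves the claim. ◀

We call this layout the *reference layout*.

**Portals.** In each cell, the algorithm will guess $v_t$ only for a few indices $t$. Call a power of two $D$ *critical* if $B_i/4<D<2B_i$ for some driver $i$. There are at most $3\tau$ critical values. For powers of two $1\le D\le\sigma$, define
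$$\delta(\sigma,D)=\begin{cases}\epsilon D&\text{if $D$ is critical and } D\ge\epsilon^2\sigma,\\ \text{the largest power of two that is at most }\epsilon\sqrt{\sigma D}&\text{otherwise.}\end{cases}$$
This is a power of two, possibly smaller than $1$, and it lies between $\epsilon D$ and $\epsilon\sqrt{\sigma D}$. For fixed $D$ it is non-decreasing in $\sigma$.

An integer $t\in Q=[\alpha,\beta]$ is a *portal* of $Q$ if, for some power of two $1\le D\le|Q|$, it is within distance $D$ of $\{\alpha,\beta\}$ and is a multiple of $\delta(|Q|,D)$. Let $\Pi(Q)$ be the set of portals of $Q$. It contains $\alpha$ and $\beta$.

▶ **Lemma 10.** *We have $|\Pi(Q)|=O(\kappa/\epsilon)$. If $Q'$ is a child of $Q$, then $\Pi(Q)\cap Q'\subseteq\Pi(Q')$.*

**Proof.** Let $\sigma=|Q|$. Apart from $\alpha$ and $\beta$, each $D$ contributes at most $2D/\delta(\sigma,D)$ portals. In the first case of the definition this number is $2/\epsilon$, and this case applies to at most $\min\{3\tau,\,2\log_2(1/\epsilon)+1\}$ values of $D$. In the second case the number is at most $(4/\epsilon)\sqrt{D/\sigma}$, which sums to $O(1/\epsilon)$.

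Now let $t\in\Pi(Q)$ lie in the interior of $Q'$, and let $D$ witness that $t$ is a portal of $Q$. If $D=\sigma$, then $t$ is a multiple of $\epsilon\sigma$, and hence of $\delta(\sigma/2,\sigma/2)=\epsilon\sigma/2$. Otherwise $t$ is within distance $D$ of the common endpoint of $Q$ and $Q'$, and $\delta(\sigma/2,D)$ divides $\delta(\sigma,D)$. In both cases $t\in\Pi(Q')$. ◀

**Weights.** For an inner cell $Q$, let $\Pi^*(Q)$ be the union of the portal sets of its children. For a leaf, let $\Pi^*(Q)=\Pi(Q)$.

Consider any layout and a vertex $y$ of $G_Q$, where $Q=[\alpha,\beta]$. If $y=v_\beta$, then $\mathrm{rank}(y)=\beta$. Otherwise there are consecutive elements $t<t'$ of $\Pi^*(Q)$ with $v_t\le y<v_{t'}$, and then $t\le\mathrm{rank}(y)\le t'-1$.

For a driver $i$ with home $Q$, applying these bounds to $a_i$ and $b_i$ gives bounds $\mathrm{lo}_i\le\ell_i\le\mathrm{hi}_i$. They depend only on the vertices $v_t$ with $t\in\Pi^*(Q)$. We define the *weight* of $i$ by
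$$w_i=\begin{cases}(\mathrm{lo}_i)^+&\text{if }\mathrm{hi}_i\le(1+4\epsilon)B_i,\\0&\text{otherwise.}\end{cases}\tag{3}$$

▶ **Lemma 11.** *In the reference layout, $w_i\ge\ell_i-2\epsilon\rho_i$ for every $i\in\mathrm{OPT}$.*

**Proof.** If the home $Q=[\alpha,\beta]$ of $i$ is a leaf, both ranks are known exactly, so $w_i=\ell_i$. Suppose then that $Q$ is inner, with size $s_i=2\sigma$ and midpoint $z$. We may assume that $\ell_i>2\epsilon\rho_i$, which means $\ell_i>8\epsilon^2\sigma$.

Let $D$ be the minimum of $\sigma$ and the smallest power of two that is at least $\ell_i$. Then $\ell_i/2\le D<2\ell_i$, and so $D\ge\epsilon^2\sigma$. For $\delta=\delta(\sigma,D)$ we obtain
$$\delta\le\epsilon\sqrt{\sigma D}\le\min\{D,\epsilon\rho_i\}.$$

We have $\mathrm{rank}(a_i)<z\le\mathrm{rank}(b_i)$, both ranks lie in $Q$, and they differ by $\ell_i$. Hence both lie in $[z-D,z+D)$, except possibly the rank of $b_i$ when $b_i=v_\beta$. That rank is known exactly.

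Every integer in $[z-D,z+D]$ that is a multiple of $\delta$ belongs to $\Pi^*(Q)$, and this includes $z-D$ and $z+D$. Thus the upper and lower bounds on each rank differ by at most $\delta$, and
$$\mathrm{hi}_i-\mathrm{lo}_i\le2\delta\le2\epsilon\rho_i<\ell_i .$$

It remains to check the condition in (3). If $\ell_i\le B_i/2$, then $\mathrm{hi}_i\le2\ell_i\le B_i$. Otherwise $B_i/2<\ell_i\le B_i$, so $D$ is critical and $\delta=\epsilon D\le2\epsilon B_i$. This gives $\mathrm{hi}_i\le\ell_i+2\delta\le(1+4\epsilon)B_i$. ◀

### 3.2 A Structured Solution

In this subsection we use the reference layout. A *jump* of a function on the edges of a path is a pair of consecutive edges with different values. The *variation* of the function is the sum of the absolute differences over all its jumps.

We need two rounding steps. The first one simplifies the load of drivers with a common home.

▶ **Lemma 12.** *Let $A\subseteq\mathrm{OPT}$ be a set of drivers whose home is the inner cell with midpoint $z$. There are a subset $A'\subseteq A$ and an integer function $f$ on the edges of $G$ such that:*

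1. *$\mathrm{load}_{A'}\le f\le\mathrm{load}_A$;*
2. *$f$ is non-decreasing to the left of $v_z$, is non-increasing to the right of $v_z$, and has at most $4/\epsilon$ jumps;*
3. *$\sum_{i\in A\setminus A'}\ell_i\le4\epsilon\sum_{i\in A}\rho_i$.*

**Proof.** Let $s$ be the size of the cell. For $j\ge0$, class $j$ consists of the drivers of $A$ with $s/4^{j+1}<\ell_i\le s/4^j$. Consider a nonempty class $j$ with $F$ drivers and load function $\lambda$, and let $h=\lceil2^j\epsilon F\rceil$.

Remove the $h-1$ drivers of the class that reach furthest to the left, and the $h-1$ that reach furthest to the right. If the class has fewer than $h-1$ drivers, remove all of them. Since $v_z$ is interior to every path, the remaining load of the class is at most
$$(\lambda-h+1)^+\le h\lfloor\lambda/h\rfloor\le\lambda .$$
The function $h\lfloor\lambda/h\rfloor$ has the required monotonicity and at most $2F/h\le2^{1-j}/\epsilon$ jumps.

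The removed drivers pay at most $2(h-1)s/4^j\le2\epsilon Fs/2^j$. Every driver of the class has $\rho_i>s/2^{j+1}$, so this is at most $4\epsilon$ times the sum of $\rho_i$ over the class. The lemma follows by summing the functions $h\lfloor\lambda/h\rfloor$ over all classes. ◀

The second step reduces the number of jumps of an arbitrary function.

▶ **Lemma 13.** *Let $d$ be an integer function with variation $V$ on the edges of a path. There is an integer function $c$ with at most $1/\epsilon$ jumps and variation at most $V$ such that $d\le c\le d+\lfloor\epsilon V\rfloor$ and $\max c=\max d$.*

**Proof.** Scan the path from left to right, and cut it greedily into maximal pieces on which $d$ has variation at most $\epsilon V$. Every piece but the last, together with the jump that follows it, accounts for more than $\epsilon V$ of the variation. Hence there are at most $1/\epsilon$ cuts.

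On each piece, let $c$ be the maximum of $d$ on that piece. The values of $c$ on the successive pieces form a subsequence of the values of $d$, so the variation does not increase. The other properties are immediate. ◀

A *reservation* for a cell $Q$ is a function $r_Q$ from the edges of $G_Q$ to $\{0,\dots,m\}$ with at most $9/\epsilon$ jumps. It describes the capacity set aside for drivers whose home is a proper ancestor of $Q$. We write $\mathrm{cap}_Q(e)=(u_e-r_Q(e))^+$ for the capacity that is left.

▶ **Lemma 14.** *There are a set $\mathrm{OPT}'\subseteq\mathrm{OPT}$ with $\sum_{i\in\mathrm{OPT}'}\ell_i\ge(1-44\epsilon)\,\mathrm{opt}$ and reservations $r_Q$ with the following properties. The reservation of the root is zero, and $r_{Q'}\ge r_Q$ on $G_{Q'}$ for each child $Q'$ of a cell $Q$. Moreover, the set $S_Q$ of drivers of $\mathrm{OPT}'$ with home $Q$ satisfies*
$$\mathrm{load}_{S_Q}(e)\le\begin{cases}\mathrm{cap}_Q(e)-\mathrm{cap}_{Q'}(e)&\text{if $Q'$ is a child of $Q$ and }e\in G_{Q'},\\ \mathrm{cap}_Q(e)&\text{if $Q$ is a leaf and }e\in G_Q.\end{cases}\tag{4}$$

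**Proof.** We start with $\mathrm{OPT}$ and process the cells top-down, deleting drivers as we go. When we process the cell with midpoint $z$, we define a set $A_z$ and a function $f_z$. We also set $A_0=A_L=\emptyset$ and $f_0=f_L=0$. The reservation of $Q=[\alpha,\beta]$ will have the form
$$r_Q=f_\alpha+f_\beta+c_Q\quad\text{on }G_Q,$$
where $c_Q\ge0$ has at most $1/\epsilon$ jumps. For the root, $c_Q=0$.

We maintain the following invariant, which holds at the root. When we reach $Q$, the surviving drivers contained in $G_Q$ have load at most $\mathrm{cap}_Q$. For leaves, the invariant is exactly (4).

*Processing an inner cell.* Let $Q=[\alpha,\beta]$ have midpoint $z$, and let $A_z$ be the set of surviving drivers with home $Q$. Lemma 12 gives a subset $A'_z$ and a function $f_z$. We delete $A_z\setminus A'_z$. No driver of $A'_z$ is deleted later, so $S_Q=A'_z$.

Consider the left child $Q'=[\alpha,z]$; the right child is treated symmetrically. Let $V(Q')$ be the variation of $c_Q+f_\beta$ on $G_{Q'}$. Apply Lemma 13 to this function to obtain $c_{Q'}$, and let $\theta=\lfloor\epsilon V(Q')\rfloor$. Then $r_{Q'}=f_\alpha+f_z+c_{Q'}$ satisfies
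$$r_Q+f_z\le r_{Q'}\le r_Q+f_z+\theta\quad\text{on }G_{Q'}. \tag{5}$$
On $G_{Q'}$, the invariant and the left inequality of (5) give
$$\mathrm{load}_{A'_z}\le\min\{f_z,\mathrm{cap}_Q\}=\mathrm{cap}_Q-(u-r_Q-f_z)^+\le\mathrm{cap}_Q-\mathrm{cap}_{Q'},$$
which is (4).

Let $T$ be the set of surviving drivers contained in $G_{Q'}$. By the invariant and Lemma 12,
$$\mathrm{load}_T\le\mathrm{cap}_Q-\mathrm{load}_{A_z}\le(u-r_Q-f_z)^+ .$$
We now apply the deletion step of [11] $\theta$ times. Each time, we delete from $T$ an inclusion-minimal subset that covers all edges still used by $T$. This lowers every positive load by at least one. By the right inequality of (5), we end with $\mathrm{load}_T\le(u-r_Q-f_z-\theta)^+\le\mathrm{cap}_{Q'}$. So the invariant holds for $Q'$.

A minimal cover by intervals uses each edge at most twice, and $G_{Q'}$ has price $|Q'|$. The covers deleted for $Q'$ therefore pay at most $2\epsilon|Q'|V(Q')$ in total.

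*The functions $r_Q$ are reservations.* Each has at most $4/\epsilon+4/\epsilon+1/\epsilon$ jumps. When we pass from a cell with midpoint $z$ to a child, the quantity $\max f_\alpha+\max f_\beta+\max c_Q$ grows by at most $\max f_z\le|A_z|$. The sets $A_z$ are disjoint, so $r_Q\le m$.

*The loss.* By Lemmas 9 and 12, the drivers in the sets $A_z\setminus A'_z$ pay at most $28\epsilon\,\mathrm{opt}$ in total. The deleted covers pay at most $2\epsilon\Psi$, where $\Psi=\sum_Q|Q|V(Q)$ and $V$ is zero at the root. It remains to show that $\Psi\le8\,\mathrm{opt}$.

Let $Q=[\alpha,\beta]$ be an inner cell with left child $Q_1$ and right child $Q_2$. Let $J(Q)$ count the drivers of $A_\beta$ that use an edge of $G_{Q_1}$ and the drivers of $A_\alpha$ that use an edge of $G_{Q_2}$.

On $G_{Q_1}$, the function $f_\beta$ is monotone and lies between $0$ and $\mathrm{load}_{A_\beta}$. Its variation there is thus at most the number of drivers of the first kind. The symmetric statement holds for $f_\alpha$ on $G_{Q_2}$. Since $c_Q$ has variation at most $V(Q)$, we get
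$$V(Q_1)+V(Q_2)\le V(Q)+J(Q). \tag{6}$$

Suppose that a driver $i\in A_z$ is counted in $J(Q)$. Then $z$ is an endpoint of $Q$, and $P_i$ contains the entire subpath of a child of $Q$, so $|Q|\le2\ell_i$. At most two cells of each size have the endpoint $z$. The cells that count $i$ therefore have total size at most $8\ell_i$, and $\sum_Q|Q|J(Q)\le8\,\mathrm{opt}$.

Multiplying (6) by $|Q|/2$ and summing over all inner cells gives $\Psi\le\Psi/2+4\,\mathrm{opt}$, as required. ◀

### 3.3 Dynamic program

A *label* of a cell $Q=[\alpha,\beta]$ consists of vertices $v_t$ for $t\in\Pi(Q)$, strictly increasing in $t$, together with a reservation on $[v_\alpha,v_\beta]$. A reservation is determined by the positions of its jumps and by its values. By Lemma 10, each cell therefore has $N^{O(\kappa/\epsilon)}$ labels.

Labels $\Lambda,\Lambda_1,\Lambda_2$ of an inner cell $Q$ and its children $Q_1,Q_2$ are *compatible* if

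- any two of them agree on $v_t$ for every portal $t$ that they share, and
- the reservation of each child is at least that of $Q$ on the subpath of the child.

Compatible labels determine the drivers with home $Q$, namely those with $v_\alpha\le a_i<v_z<b_i\le v_\beta$ for the midpoint $z$. They also determine the weights (3) of these drivers and the non-negative integer capacities in (4).

Let $\mathrm{best}(\Lambda,\Lambda_1,\Lambda_2)$ be the maximum weight of a set $S_Q$ of these drivers that satisfies (4). The constraint matrix is an interval matrix, so we can find such a set in polynomial time by linear programming. We omit drivers of weight zero from it. Define
$$DP(Q,\Lambda)=\max_{\Lambda_1,\Lambda_2}\bigl\{\mathrm{best}(\Lambda,\Lambda_1,\Lambda_2)+DP(Q_1,\Lambda_1)+DP(Q_2,\Lambda_2)\bigr\},$$
where the maximum ranges over compatible labels and is $-\infty$ if there are none. For a leaf, $DP(Q,\Lambda)$ is the maximum weight of a set of drivers contained in $[v_\alpha,v_\beta]$ that satisfies (4), again without drivers of weight zero.

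We fill the table bottom-up in time $N^{O(\kappa/\epsilon)}$. Among the root labels with $v_0=0$, $v_L=n$ and zero reservation, we choose one with the largest value $\mathrm{alg}$. Backtracking gives a label and a set $S_Q$ for every cell. Let $\mathrm{ALG}=\bigcup_QS_Q$.

▶ **Lemma 15.** *The chosen labels define a layout. With its prices divided by $1+4\epsilon$, the set $\mathrm{ALG}$ is a feasible solution with profit at least $\mathrm{alg}/(1+4\epsilon)$.*

**Proof.** By Lemma 10 and compatibility, a cell with portal $t$ passes its vertex $v_t$ on to all its descendants that contain $t$, down to a leaf. If two leaves contain $t$, then $t$ is the midpoint of their lowest common ancestor, whose children agree on $v_t$. Hence all labels agree on $v_t$. The labels of the leaves ensure that $v_{t-1}<v_t$, so we have a layout. Each driver in $S_Q$ has home $Q$ in this layout.

Fix an edge $e$. The cells $Q$ with $e\in G_Q$ form a path from the root to a leaf. Along this path the bounds (4) telescope to $u_e$, so $\mathrm{ALG}$ respects the capacities.

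Finally, every $i\in\mathrm{ALG}$ has positive weight, so (3) gives $w_i\le\ell_i\le(1+4\epsilon)B_i$. After scaling, driver $i$ can afford its path and pays at least $w_i/(1+4\epsilon)$. ◀

▶ **Lemma 16.** $\mathrm{alg}\ge(1-58\epsilon)\,\mathrm{opt}$.

**Proof.** The reference layout and the reservations of Lemma 14 give compatible labels for all cells. The sets $S_Q$ of that lemma satisfy (4) for these labels. By Lemmas 9, 11 and 14,
$$\mathrm{alg}\ge\sum_{i\in\mathrm{OPT}'}w_i\ge\sum_{i\in\mathrm{OPT}'}\ell_i-2\epsilon\sum_{i\in\mathrm{OPT}}\rho_i\ge(1-44\epsilon-14\epsilon)\,\mathrm{opt}. \qquad ◀$$

Lemmas 8, 15 and 16 give a $(1+O(\epsilon))$-approximation for the original instance. Rescaling $\epsilon$ by a constant proves Theorem 2.
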